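# Limits to the correct convergence of the EM algorithm for two Gaussians in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We fit a two-component Gaussian mixture with unrestricted covariance matrices to $N$ samples in $\mathbb R^d$, where $d\ll N\ll d^2$. The data come from two equally weighted Gaussians with a common covariance matrix and Mahalanobis distance $\Delta$. We prove that no reduction of their overlap makes the EM algorithm reliable in this range. For $N\ll d^2/\log d$, and for initial partitions whose errors are symmetric between the components and independent of the noise, we find the sharp radius of correct convergence. EM repairs an error rate $\eta$ when $\eta+\Delta^{-2}$ is below $N/(2d^2)$ by a fixed factor, and never changes a label when it is above by a fixed factor. For all $d\ll N\ll d^2$, the likelihood has $2^{(1-o(1))N}$ or more local maxima with vanishing sample overlap. Finally, for $d^{4/3}\ll N\ll d^2$, maximum likelihood among fits with asymptotically equal class sizes jumps from chance-level to almost perfect classification at $\log\Delta\sim P_*d/\sqrt{2N}$. Here $P_*\approx0.7632$ is the ground-state constant of the Sherrington–Kirkpatrick spin glass.

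*Keywords:* EM algorithm; Gaussian mixture; Overlap; Correct convergence; High dimension; Spin glass

## 1. Introduction

Gaussian mixtures are usually fitted by the expectation-maximization (EM) algorithm [1,2]. Xu and Jordan [3] and Ma et al. [4] showed that its local convergence becomes fast as the overlap of the components decreases. Ma and Fu [5] then asked whether it converges to the *correct* solution. They proved that, for small overlap and a sufficiently large sample, EM is a contraction near the consistent solution. Their experiments indicated that this neighborhood grows as the overlap decreases. They also proposed measuring the overlap on the sample, in order to recognize when EM will succeed.

Later work supplied explicit neighborhoods and sample sizes when the fitted covariance matrices are known, spherical or common to all components [6–9]. Several kinds of failure are also known. These include spurious maxima supported by a few points [10], an unbounded number of critical points [11], and bad population maxima for three or more components [12]. Closest to our subject, Lloyd's $k$-means algorithm can stop at almost any partition of very noisy, very high-dimensional data, because each point attracts its own center [13,14].

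These results do not say how large the sample must be for small overlap to help in the model of [5], where each component has its own covariance matrix. When $N\gg d$, labeled data determine every mean and covariance matrix consistently, the latter in operator norm. Without labels, maximum likelihood in the common-covariance model clusters optimally once $N$ exceeds $d$ by a logarithmic factor [15]. One might therefore expect $N\gg d$ to suffice when the overlap is small enough.

We show that it does not, even for two equally weighted Gaussians with the same true covariance. Through the fitted covariance matrices, each point raises the log-odds of its current label by about $d^2/N$. We derive three consequences.

1. For $d\ll N\ll d^2/\log d$ and symmetric, noise-independent initial errors, the radius of correct convergence is asymptotically $N/(2d^2)-\Delta^{-2}$. It tends to zero however large $\Delta$ is (Theorem 1).
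2. For $d\ll N\ll d^2$, there is a local maximum close to every partition that mixes the two components in both classes. From any such partition, even one chosen using the data, the number of iterations needed to change a fixed fraction of the labels tends to infinity (Theorem 2).
3. For $d^{4/3}\ll N\ll d^2$, selecting the balanced solution with the largest likelihood is no better than guessing until $\Delta$ is exponentially large in $d/\sqrt N$. We determine the constant in the exponent (Theorem 3).

To our knowledge these thresholds are new. The third uses the Lindeberg method for spin glasses [16] and a replica approximation of the kind used in [17]. The constant $P_*$ also governs bisections of random graphs [18].

Section 2 sets up the model and proves three lemmas. Section 3 contains the theorems, Section 4 illustrates them, and Section 5 concludes.

## 2. Gaussian mixture, definitions and lemmas

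Let $y_1,\dots,y_N$ be independent uniform signs. Given these, let $x_t\sim\mathcal N(y_t\mu,\Sigma)$ independently, and put $\Delta=2(\mu^{\mathsf T}\Sigma^{-1}\mu)^{1/2}>0$. The overlap $e(\Theta^*)$ of [4,5] is the expected product of the two true posterior probabilities. It lies between one half of the Bayes error and the Bayes error, so $\log(1/e(\Theta^*))\sim\Delta^2/8$ as $\Delta\to\infty$.

EM and maximum likelihood are affine equivariant. We may therefore write

$$x_t=(a_t,z_t),\qquad a_t=y_t\Delta/2+g_t,\qquad (g_t,z_t)\sim\mathcal N(0,I_d),$$

where $z_t\in\mathbb R^p$ and $p=d-1$. Let $Z$ be the matrix with rows $z_t^{\mathsf T}$.

Throughout, $d\to\infty$, $d/N\to0$ and $N/d^2\to0$, while $\Delta$ may vary arbitrarily with $d$. We write $A\ll B$ for $A/B\to0$, and "w.h.p." for "with probability tending to one". The positive constants $c,C$ depend only on quantities declared fixed. Put

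$$\lambda=\frac{d^2}{N}\to\infty,\qquad \rho=\frac{\sqrt N}{d}+\frac dN\to0 .$$

We use the following standard facts.

* **(F1)** [19] Let $W$ be a $p\times p$ Wishart matrix with identity scale and $\nu\ge p$ degrees of freedom. If $r\neq0$ is independent of $W$, then $|r|^2/(r^{\mathsf T}W^{-1}r)\sim\chi^2_{\nu-p+1}$, independently of $r$. Also $\det W=\prod_{i\le p}\xi_i$ and $\operatorname{tr}W=\sum_i\xi_i+\chi^2_{p(p-1)/2}$, with independent summands and $\xi_i\sim\chi^2_{\nu-i+1}$.
* **(F2)** [20] With probability at least $1-2\exp(-u)$, a 1-Lipschitz function of a standard Gaussian vector is within $\sqrt{2u}$ of its mean. With the same probability, a quadratic form with matrix $B$ is within $C(\sqrt u\|B\|_F+u\|B\|)$ of its mean.
* **(F3)** [21,22] With probability at least $1-2\exp(-u)$, the singular values of a standard Gaussian $\nu\times p$ matrix, $\nu\ge 2p$, are within $\sqrt p+\sqrt{2u}$ of $\sqrt\nu$. The smallest is below $\varepsilon\sqrt\nu$ with probability at most $(C\varepsilon)^{\nu/2}$.

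In particular, outside an event of probability smaller than every power of $1/N$,

$$\|Z\|\le3\sqrt N,\qquad \max_t\big||z_t|^2-p\big|\le p^{3/4}.\tag{1}$$

The fitted parameter is $\Theta=(\alpha_j,m_j,\Sigma_j)_{j=1,2}$. With $\phi$ the Gaussian density, let

$$\ell_j(x)=\log\big(\alpha_j\phi(x|m_j,\Sigma_j)\big),\qquad L(\Theta)=\sum_t\log\sum_j\exp\ell_j(x_t).$$

A weight vector $h\in[0,1]^N$ gives point $t$ the weights $h_{1t}=h_t$ and $h_{2t}=1-h_t$. Put $n_j=\sum_th_{jt}$ and

$$Q(h,\Theta)=\sum_{j,t}h_{jt}\ell_j(x_t),\qquad G(h)=\max_\Theta Q(h,\Theta),\qquad F(h)=G(h)-\sum_{j,t}h_{jt}\log h_{jt}.$$

The maximizer $\Theta(h)$ is the M-step. We only use weights with $n_1,n_2>d$. On this set $G$ is almost surely finite and smooth. It is convex, being a maximum of linear functions.

A partition $\sigma\in\{\pm1\}^N$ is identified with the weights $(1+\sigma_t)/2$. EM *started from* $\sigma$ begins with an M-step. The partition of a weight vector assigns each point to its larger weight, with a fixed rule for ties. The partition of $\Theta$ is that of its posterior weights $h$, and the *sample overlap* of $\Theta$ is $N^{-1}\sum_th_t(1-h_t)$.

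**Definition 1.** A weight vector or partition is *$\delta$-mixed* if $\sum_{t:y_t=s}h_{jt}\ge\delta N$ for $j=1,2$ and $s=\pm1$.

**Definition 2.** A *start with error rate* $\eta\in[0,1/2]$ is a partition that is independent of the noise $(g_t,z_t)_{t\le N}$ and w.h.p. misplaces $(1+o(1))\eta N/2$ points of each component.

A uniformly random partition is such a start, with $\eta=1/2$.

The first part of the next lemma is the free-energy description of EM [23].

**Lemma 1.** *(i) One EM iteration maps $h$ to $h^+$, where $\log(h_t^+/(1-h_t^+))=\partial_tG(h)$, and $F(h^+)\ge F(h)$. If $h\in(0,1)^N$ is a local maximum of $F$, then $\Theta(h)$ is a local maximum of $L$, with posterior weights $h$ and value $F(h)$.*

*(ii) Let $r_{jt}$ be the Mahalanobis distance of $x_t$ from component $j$ of $\Theta(h)$. Then*

$$\partial_t^2G(h)=\sum_j\frac{d+2+r_{jt}^4}{2n_j}.\tag{2}$$

*Under (1), this is at least $c\lambda$.*

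**Proof.** (i) The envelope theorem gives $\partial_tG=\ell_1(x_t)-\ell_2(x_t)$. The sum of $Q(h,\Theta)$ and the entropy of $h$ is maximized at the posterior weights $h(\Theta)$, with value $L(\Theta)$. Hence $F(h)\le L(\Theta(h))$ and $L(\Theta)\le F(h(\Theta))$, which proves monotonicity. At an interior local maximum of $F$, stationarity gives $h^+=h$. For $\Theta$ near $\Theta(h)$, we then have $L(\Theta)\le F(h(\Theta))\le F(h)=L(\Theta(h))$.

(ii) Put $\tilde x_t=(1,x_t)$ and $A_j=\sum_th_{jt}\tilde x_t\tilde x_t^{\mathsf T}$. Then $\det A_j=n_j^{d+1}\det\Sigma_j$ and $\tilde x_t^{\mathsf T}A_j^{-1}\tilde x_t=(1+r_{jt}^2)/n_j$. Up to linear terms, component $j$ contributes

$$\tfrac12(d+3)n_j\log n_j-\tfrac12n_j\log\det A_j$$

to $G$. Differentiating twice gives (2). The $z$-block of $A_j$ is at most $Z^{\mathsf T}Z$, so

$$(1+r_{jt}^2)/n_j\ge|z_t|^2/\|Z\|^2\ge cd/N.$$

Since $d+2+r^4\ge(1+r^2)^2/2$ and $n_1+n_2=N$, the lower bound follows. □

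The *margin* $M_t$ of point $t$ in a partition $\sigma$ is its log-odds, under $\Theta(\sigma)$, in favor of the class $\sigma_t$.

**Lemma 2.** *Let both classes of $\sigma$ have at least $N/3$ points, with $N$ large. Suppose that $R\ge N$, and that at $\sigma$ all $r_{jt}^2\le R$ and all $M_t\ge M\ge5\log R$. Then EM maps the set of weights within $R^{-4}$ of $\sigma$ in the maximum norm into itself, with Lipschitz constant at most $CR^2\exp(-M)$. The fixed point is within $\exp(1-M)$ of $\sigma$ and gives a local maximum of $L$.*

**Proof.** On this set, the relative change of $A_j$ has norm at most $R^{-4}\sum_t\tilde x_t^{\mathsf T}A_j^{-1}\tilde x_t\le CR^{-3}$. Hence $r_{jt}^2\le3R$ throughout the set. The Hessian of $G$ is positive semidefinite, so by (2) all its entries are $O(R^2/N)$. Thus $\nabla G$ is $CR^2$-Lipschitz in the maximum norm, and every log-odds changes by less than 1. The bounds on the image and on the Lipschitz constant follow from Lemma 1(i).

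At the fixed point, the Hessian of the entropy is at most $-\exp(M-1)I$, whereas that of $G$ has norm $O(R^2)$. The point is therefore a local maximum of $F$, and Lemma 1(i) applies. □

We next separate signal from noise. Consider a class $S$ of size $n$. Let $\bar a$ and $v$ be the mean and variance of its coordinates $a_t$. Let $W$ be the residual scatter matrix in the regression of $z_t$ on $(1,a_t)$ within $S$. For fixed $S$, conditionally on all $y_t$ and $a_t$, the matrix $W$ is Wishart with $n-2$ degrees of freedom. Put $V=1+\Delta^2$ and

$$T(S)=\frac12\sum_{t\in S}|z_t|^2-\frac n2\log\det\frac Wn-\frac{np}2,\qquad D(\sigma)=\sum_j\Big(n_j\log\frac{n_j}N-\frac{n_j}2\log\frac{v_j}V\Big).$$

Factor each fitted density into the density of $a$ and that of $z$ given $a$. For a partition with classes $S_1,S_2$, this gives

$$G(\sigma)=G_0+D(\sigma)+T(S_1)+T(S_2)-p^2/2,\tag{3}$$

where $G_0$ depends on the sample but not on $\sigma$.

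**Lemma 3.** *Fix $\delta>0$. W.h.p. the following hold simultaneously for all partitions and weights with $n_1,n_2\ge\delta N$.*

*(i) $|T(S_j)-p^2/4|\le C\rho d^2$.*

*(ii) $D(\sigma)\le\frac N2\log V+CN$ and $D(y)\ge\frac N2\log V-CN$. If $\sigma$ is $\delta$-mixed, then $|D(\sigma)|\le CN$.*

*(iii) $G(h)\le G(y)+C\rho d^2$. If $h$ is $\delta$-mixed, then*

$$G(h)\le G_0+C\rho d^2-c\lambda\sum_th_t(1-h_t).\tag{4}$$

**Proof.** (i) Let $\psi(x)=x-1-\log x$. The fitted part of the regression has squared norm $\chi^2_{2p}$. For fixed $S$, (F1) therefore gives

$$2T(S)=\chi^2_{p(p+3)/2}+\sum_{i\le p}n\psi(\xi_i/n),\qquad \xi_i\sim\chi^2_{n-1-i},$$

with independent nonnegative terms. For $\xi\sim\chi^2_{n-k}$ with $k\le n/4$, Stirling's formula yields

$$\mathbb E\exp\big(n\psi(\xi/n)/4\big)=\frac{n^{n/4}\exp(-n/4)\,2^{-k/2}\,\Gamma(n/4-k/2)}{\Gamma(n/2-k/2)}\le\exp\big(C(1+k^2/n)\big).$$

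Markov's inequality and (F2) now give, for $u\ge1$,

$$\mathbb P\big\{|T(S)-p^2/4|>C(d\sqrt u+u+d^3/N)\big\}\le3\exp(-u).\tag{5}$$

Take $u=N$ and sum over the at most $2^N$ sets. Note that $\rho d^2=d\sqrt N+d^3/N\ge N$.

(ii) W.h.p. $\sum_ta_t^2\le CNV$, so $v_j\le CV$. The density of $a_t$ is at most 1. By uniform convergence of the empirical distribution function, w.h.p. no interval of length $\delta/4$ contains $\delta N/2$ points. Hence $v_j\ge c$.

If $\Delta$ exceeds a large constant, all but $\delta N/2$ points have $|g_t|\le\Delta/4$. Each class of a $\delta$-mixed partition then has at least $\delta N/2$ points on each side of $(-\Delta/4,\Delta/4)$. Thus $v_j\ge cV$ for mixed partitions, whatever $\Delta$ is. Finally, $v_j\le2$ w.h.p. for $\sigma=y$. These bounds give (ii).

(iii) Any $h$ is a convex combination of partitions whose class counts, within each true component, differ from its weight sums by at most 1. Convexity, together with (i) and (ii) for a smaller $\delta$, proves the first assertion. It also proves $G\le G_0+C\rho d^2$ for all $(\delta/3)$-mixed weights.

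Now let $h$ be $\delta$-mixed. Replace its coordinates one at a time by independent Bernoulli variables with means $h_t$. Stop early if one of the sums in Definition 1 has moved by more than $\delta N/2$. By Kolmogorov's inequality, this has probability $O(1/N)$. By Lemma 1(ii), rounding coordinate $t$ increases the conditional expectation of $G$ by at least $c\lambda h_t(1-h_t)$. The final vector is $(\delta/3)$-mixed, so taking expectations proves (4). □

## 3. Main results

We begin with the radius of correct convergence.

**Theorem 1.** *Suppose that $d\ll N\ll d^2/\log d$. W.h.p., EM started from the true partition converges to a local maximum $\Theta^N$ that classifies every point correctly. Fix $\varepsilon\in(0,1)$ and take a start with error rate $\eta$.*

*(a) If $\eta+\Delta^{-2}\le(1-\varepsilon)N/(2d^2)$, then w.h.p. EM converges to $\Theta^N$.*

*(b) If $\eta+\Delta^{-2}\ge(1+\varepsilon)N/(2d^2)$, then w.h.p. no label ever changes. EM converges to a local maximum whose sample overlap is at most $\exp(-c\lambda)$. Near this limit, the EM map on weights is a contraction with constant at most $\exp(-c\lambda)$.*

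**Proof.** The assumption gives $\log N=o(\lambda)$. Put $\kappa=(\Delta^{-2}+\eta(1-\eta))^{-1}$. We first show that w.h.p., uniformly in $t$,

$$M_t=\lambda\pm\tfrac12(1-2\eta)\kappa+o(\lambda+\kappa),\qquad r_{jt}^2\le C(d+\kappa).\tag{6}$$

The sign is positive for correctly placed points and negative for misplaced ones.

Both classes have size $n=(1+o(1))N/2$ and variance $v=(1+o(1))\Delta^2/\kappa$ in the coordinate $a$. Fix a class $S$ and a point $t$, and put $q=(a_t-\bar a)^2/v$. Since $\max_t|g_t|=O(\sqrt{\log N})$,

$$q=\begin{cases}\eta^2\kappa+o(\lambda+\kappa),&\text{if $S$ carries the label $y_t$},\\(1-\eta)^2\kappa+o(\lambda+\kappa),&\text{otherwise}.\end{cases}\tag{7}$$

Condition on the partition and on all $a_t$. Let $r$ be the residual of $z_t$ from the regression fitted on $S$, and put $b=(1+q)/n$. The squared Mahalanobis distance of $x_t$ from this class is $q+nr^{\mathsf T}W^{-1}r$. Below, $\zeta$ denotes a standard Gaussian vector independent of $z_t$.

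If $t\notin S$, then $r=z_t+\sqrt b\,\zeta$ is independent of $W$. By (F1),

$$r^{\mathsf T}W^{-1}r=|r|^2/\chi^2_{n-p-1}.$$

If $t\in S$, then $r=\sqrt{1-b}\,w$, where $w=\sqrt{1-b}\,z_t+\sqrt b\,\zeta$. Moreover, $W=ww^{\mathsf T}+W_0$, where $W_0$ is independent of $w$ and Wishart with $n-3$ degrees of freedom. The Sherman–Morrison formula and (F1) give

$$r^{\mathsf T}W^{-1}r=|r|^2/(\chi^2_{n-p-2}+|w|^2),$$

and this denominator has law $\chi^2_{n-2}$.

Apply (F2) with $u=3\log N$ and take a union bound. In both cases,

$$|r|^2=|z_t|^2+O\big(bd+\sqrt{bd\log N}\big)=|z_t|^2+o(\lambda+q).$$

Each denominator is within $O(\sqrt{N\log N})$ of its mean. Since $p^2/n\sim2\lambda$ and $d\sqrt{\log N/N}=o(\lambda)$, we obtain

$$nr^{\mathsf T}W^{-1}r=|z_t|^2+2\lambda\,\mathbf 1_{\{t\notin S\}}+o(\lambda+q).\tag{8}$$

By (F1), $\log\det(W/n)$ has mean $-(1+o(1))\lambda$ and variance $O(d/N)$. The determinants and mixing weights thus contribute $o(\lambda)$ to the log-odds. Now (7) and (8) prove (6).

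For the true partition, $\kappa=\Delta^2$ and all margins are at least $(\lambda+\Delta^2)/3$. Lemma 2 applies with $R=N+C(d+\Delta^2)$ and produces $\Theta^N$.

In case (b), we have $\kappa\le4\lambda$ and

$$\tfrac12(1-2\eta)\kappa\le\frac1{2(\eta+\Delta^{-2})}\le\frac\lambda{1+\varepsilon}.$$

All margins are therefore at least $c\lambda$. Lemma 2 with $R=N$ proves (b).

In case (a), we have $\eta\to0$ and $\kappa\ge2\lambda/(1-\varepsilon)$. By (6), one iteration brings all weights within $\exp(-c\lambda)$ of the true partition. If $\Delta\le N^3$, they are already in its contraction neighborhood.

It remains to treat $\Delta>N^3$. Suppose that the weights are within $\omega\le N^{-6}$ of the true partition. By (F3) and (1), both fitted covariance matrices are at least $cI$, and their $z$-blocks are at most $CI$. The weighted second moment of $a$ about the corresponding true mean is at most $C(1+\omega\Delta^2)$. Hence each fitted mean of $a$ is within $\Delta/4$ of the true mean, and

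$$u_j:=\Delta^2/v_j\ge c\min(\Delta^2,1/\omega)\ge cN^6.$$

Take a point $t$ of true class $j$, and let $i$ be the other class. Then

$$r_{jt}^2\le n_j/h_{jt}\le2N,\qquad r_{it}^2\ge u_i/4,\qquad\det\Sigma_j\le\Delta^2C^d,\qquad\det\Sigma_i\ge v_ic^d.$$

Its log-odds in favor of $j$ is at least $u_i/8-\frac12\log u_i-CN\ge u_i/10$. So the next weights are within $\exp(-c\min(\Delta^2,1/\omega))$ of the true partition. After finitely many iterations they are within $\exp(-c\Delta^2)\le R^{-4}$, and Lemma 2 finishes the proof. □

By Lemma 2, $\Theta^N$ differs negligibly from the estimate computed with the true labels, so it is the consistent solution. The wrong limits in (b) share both features that [5] associates with that solution: small overlap and strong contraction.

The next theorem allows starts that depend on the data, and it removes the logarithm from the range of $N$.

**Theorem 2.** *Suppose that $d\ll N\ll d^2$, and fix $\delta\in(0,1/4)$. W.h.p. the following hold for all $\delta$-mixed partitions $\sigma$ simultaneously.*

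*(a) There is a local maximum $\Theta$ with $L(\Theta)\ge G(\sigma)$ whose partition differs from $\sigma$ at no more than $C\rho N$ points. Its sample overlap is at most $C\rho$.*

*(b) After $k\le c/\rho$ iterations of EM started from $\sigma$, at most $Ck\rho N$ labels have changed.*

*The first sentence of (a) also holds for $\sigma=y$. The number of local maxima with sample overlap at most $C\rho$ is at least $2^{(1-o(1))N}$.*

**Proof.** (a) Consider the partitions $s$ at Hamming distance $\operatorname{dist}(s,\sigma)\le\delta N/2$. For each, let $\mathcal B_s$ be the box of weights within $1/4$ of $s$ in every coordinate. Lemma 3 gives $F\le G(\sigma)+C\rho d^2$ on all these boxes, both for mixed $\sigma$ and for $\sigma=y$. Choose $s$ and $h\in\mathcal B_s$ to maximize

$$F(h)-c_1\lambda\operatorname{dist}(s,\sigma),\tag{9}$$

where $c_1$ is a small constant. The maximum is at least $F(\sigma)=G(\sigma)$. Hence $F(h)\ge G(\sigma)$ and $\operatorname{dist}(s,\sigma)\le C\rho N$.

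We claim that $h$ is interior to its box. No coordinate is 0 or 1, because the entropy has infinite inward slope there. Suppose that $s_t=-1$ and $h_t=1/4$; the other case is symmetric. Maximality gives $\partial_tF\ge0$, and so $\partial_tG\ge-\log3$. By Lemma 1(ii), moving $h_t$ to 1 increases $F$ by at least $c\lambda-C$. The new point lies in the box obtained by reversing $s_t$, which is still admissible. The penalty increases by at most $c_1\lambda$. For small $c_1$, this contradicts maximality in (9).

Lemma 1(i) now gives a local maximum with partition $s$. For mixed $\sigma$, we have $G(h)\ge G(\sigma)-N\log2\ge G_0-C\rho d^2$, so (4) bounds its sample overlap.

A fraction $1-o(1)$ of all partitions is $\delta$-mixed, and a Hamming ball of radius $C\rho N$ contains $2^{o(N)}$ partitions. This proves the count.

(b) Let $h$ be an iterate whose partition is within $\delta N/2$ of $\sigma$. Let $S$ be the set of points whose labels change at the next iteration. Form $h'$ from $h$ by setting the coordinates in $S$ to $1/2$. By Lemma 1(i), $(h'_t-h_t)\partial_tG(h)\ge0$ for every $t$. Convexity of $G$ and monotonicity of $F$ give

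$$G(h')\ge G(h)\ge G(\sigma)-N\log2\ge G_0-C\rho d^2.$$

In $h'$, every point keeps weight at least $1/2$ on its current label, so $h'$ is $(\delta/4)$-mixed. Inequality (4) gives $|S|\le C\rho N$. Induction proves (b). □

The scale $d^2$ in these statements cannot be raised. The partition of any parameter is the sign pattern of a quadratic polynomial. By the Sauer–Shelah bound, there are only $2^{o(N)}$ such patterns when $N\gg d^2$. Hoeffding's inequality then shows that EM changes $(1/2-o(1))N$ labels of a uniformly random partition in one iteration.

We now ask whether the likelihood can identify the correct solution among the local maxima. This requires the leading term of the noise in (3). Put

$$B_t=z_tz_t^{\mathsf T}-\frac{|z_t|^2}pI,\qquad k_{st}=\operatorname{tr}(B_sB_t)=z_t^{\mathsf T}B_sz_t\quad(s\ne t),\qquad k_{tt}=0,$$

and let $\mathbf k=(k_{st})$. The entries $k_{st}$ with $s<t$ are centered and uncorrelated, with variance $O(d^2)$. Define

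$$H(\sigma)=\frac1{p\sqrt{2N}}\sum_{s<t}k_{st}\sigma_s\sigma_t,\qquad H_{\rm SK}(\sigma)=\frac1{\sqrt N}\sum_{s<t}\gamma_{st}\sigma_s\sigma_t,$$

where the $\gamma_{st}$ are independent standard Gaussians. The second function is the Sherrington–Kirkpatrick Hamiltonian. It is known that $N^{-1}\max_\sigma H_{\rm SK}(\sigma)$ converges in probability to a constant $P_*>0$, given by the zero-temperature Parisi formula [24,25]. Numerically, $P_*\approx0.7632$.

**Lemma 4.** *Outside an event of probability smaller than every power of $1/N$,*

$$|u^{\mathsf T}\mathbf kw|\le CdN^{3/2}\quad\text{for all }u,w\in\{-1,0,1\}^N.\tag{10}$$

*For any deterministic nonempty sets $\mathcal A\subset\{\pm1\}^N$, the difference $N^{-1}(\max_{\mathcal A}H-\max_{\mathcal A}H_{\rm SK})$ tends to zero in probability.*

**Proof.** For fixed $u$, the function $\|\sum_su_sB_s\|_F$ of $Z$ has second moment $O(Nd^2)$. It is $C\sqrt N$-Lipschitz on $\{\|Z\|\le3\sqrt N\}$. Extend it to a Lipschitz function on the whole space, apply (F2), and take a union bound over $u$. Together with (1), this gives

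$$\Big\|\sum_su_sB_s\Big\|_F\le Cd\sqrt N,\qquad\Big\|\sum_su_sB_s\Big\|\le2\|Z\|^2\le18N.\tag{11}$$

Suppose that $u$ and $w$ have disjoint supports. Conditionally on the points in the support of $u$, the quantity $u^{\mathsf T}\mathbf kw$ is a centered Gaussian quadratic form. By (F2) and (11), it satisfies (10) except with probability $2\exp(-3N)$. There are $5^N$ such pairs. For general $u,w$, restrict $u$ to a uniformly random subset and $w$ to its complement. Since $\mathbf k$ has zero diagonal, the average of the resulting form is $u^{\mathsf T}\mathbf kw/4$. This proves (10).

For the second assertion, fix $\beta>0$ and consider $\Phi=\log\sum_{\sigma\in\mathcal A}\exp(\beta H(\sigma))$. For $t=N,N-1,\dots,2$ in turn, replace the couplings $k_{st}/(\sqrt2p)$, $s<t$, by $\gamma_{st}$. At step $t$, let $\langle\cdot\rangle$ be the Gibbs average on $\mathcal A$ with these couplings deleted. It is independent of $z_t$ and of $(\gamma_{st})_{s<t}$. Restoring the couplings adds $\log\langle\exp(\beta X)\rangle$ before the replacement and $\log\langle\exp(\beta Y)\rangle$ after it, where

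$$X(\sigma)=z_t^{\mathsf T}B(\sigma)z_t,\qquad B(\sigma)=\frac{\sigma_t}{p\sqrt{2N}}\sum_{s<t}\sigma_sB_s,\qquad Y(\sigma)=\frac{\sigma_t}{\sqrt N}\sum_{s<t}\sigma_s\gamma_{st}.$$

Condition on the Gibbs average and on $z_1,\dots,z_{t-1}$. We may assume that these points satisfy (1), (10) and (11). The exceptional event is negligible, because $\max|X|$ and $\max|Y|$ have fourth moments polynomial in $N$. Then $\|B(\sigma)\|=O(\sqrt N/d)=o(1)$. Uniformly in $\sigma,\sigma'$,

$$\operatorname{Cov}(X(\sigma),X(\sigma'))=2\operatorname{tr}\big(B(\sigma)B(\sigma')\big)=\operatorname{Cov}(Y(\sigma),Y(\sigma'))+o(1).$$

For traceless $B$ of small norm,

$$\log\mathbb E\exp(z^{\mathsf T}Bz)=\|B\|_F^2\big(1+O(\|B\|)\big).\tag{12}$$

In particular, $\mathbb E\exp(\pm2\beta X(\sigma))\le C$, and the same holds for $Y$.

Replace $\langle\exp(\beta X)\rangle$ by its average over $m$ independent Gibbs samples. The error has $L^2$ norm $O(m^{-1/2})$. By Jensen's inequality, the reciprocals of both averages are bounded in $L^2$. Since $|\log x-\log x'|\le|x-x'|(1/x+1/x')$, the expected logarithm changes by $O(m^{-1/2})$. The same is true for $Y$.

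For fixed $m$, choose any $m$ configurations and pass to a subsequence along which their covariance matrix converges. By (12), the corresponding vectors of values of $X$ and $Y$ have the same Gaussian limit. The logarithm of the average is a Lipschitz function of this vector, and second moments are bounded. Its two expectations therefore differ by $o(1)$, uniformly in the configurations and in $t$. Letting $m\to\infty$ shows that each replacement changes $\mathbb E\Phi$ by $o(1)$. The total change is $o(N)$.

The same exponential-moment bounds show that deleting all couplings of one point changes $\Phi$ by $O(1)$ in $L^2$. The Efron–Stein inequality [20] gives $\operatorname{Var}\Phi=O(N)$. For the Gaussian couplings this variance bound follows from (F2). Finally, $\Phi/\beta$ is within $(N\log2)/\beta$ of the maximum. Let $\beta\to\infty$. □

Choose $\tau\to0$ with $\tau/\rho\to\infty$. Call a partition *balanced* if its class sizes are within $\tau N$ of $N/2$. Call a parameter balanced if its partition is. Some restriction of this kind is necessary, since $L$ is unbounded.

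**Lemma 5.** *If $d^{4/3}\ll N\ll d^2$, then w.h.p., uniformly over balanced partitions,*

$$G(\sigma)=G_0+D(\sigma)+\frac d{\sqrt{2N}}H(\sigma)+o(d\sqrt N).\tag{13}$$

**Proof.** Fix $S$ with $n=|S|\ge N/3$. Let $s=(s_i)$ be the singular values of the submatrix $Z_S$. Except with probability $C\exp(-N)$, we have $W\succeq cNI$ and

$$c\sqrt N\le s_i\le C\sqrt N,\qquad\|s-\sqrt n\,\mathbf 1\|_4\le C(d^{3/4}+\sqrt N).\tag{14}$$

This follows from (F3) and (F2), since the last norm is a 1-Lipschitz function of $Z_S$ with mean $O(d^{3/4})$.

The matrix $Z_S^{\mathsf T}Z_S-W$ is positive semidefinite of rank at most two. By interlacing, the log-determinants of $Z_S^{\mathsf T}Z_S$ and $W$ differ by $O(1)$. Hence $T(S)=U(S)+E(s)+O(N)$, where

$$U(S)=\frac{\|Z_S^{\mathsf T}Z_S-nI\|_F^2}{4n},\qquad E(s)=\sum_i\Big[\frac n2\psi\Big(\frac{s_i^2}n\Big)-\frac{(s_i^2-n)^2}{4n}\Big].$$

Separating the traceless part gives

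$$4nU(S)=\mathbf 1_S^{\mathsf T}\mathbf k\mathbf 1_S+\Big(1-\frac1p\Big)\sum_{t\in S}|z_t|^4+\frac1p\Big(\sum_{t\in S}(|z_t|^2-p)\Big)^2.$$

W.h.p. $\sum_t(|z_t|^2-p)^2\le CNd$. By (1) and the Cauchy–Schwarz inequality, simultaneously for all these sets $S$,

$$U(S)=\frac{p^2}4+\frac{\mathbf 1_S^{\mathsf T}\mathbf k\mathbf 1_S}{4n}+O(d^{3/2}+N).\tag{15}$$

Next, $\partial_iE=-(s_i^2-n)^2/(ns_i)$. On the convex set (14), the function $E$ therefore has Lipschitz constant at most $C(d^{3/2}+N)/\sqrt N$. Extend it with the same constant and apply (F2). Except with probability $C\exp(-N)$, it is within $C(d^{3/2}+N)$ of a deterministic number $E_n$.

For one fixed $S$, the middle term of (15) has standard deviation $O(d)$. Comparing (15) with (5), for a large constant $u$, gives

$$|E_n|\le C(d^{3/2}+N+d^3/N)=o(d\sqrt N).$$

A union bound now shows that $T(S)=p^2/4+\mathbf 1_S^{\mathsf T}\mathbf k\mathbf 1_S/(4n)+o(d\sqrt N)$ for all these sets.

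For balanced partitions, (10) allows us to replace $n$ by $N/2$ at a cost of $O(\tau d\sqrt N)$. The two quadratic terms then sum to $(\mathbf 1^{\mathsf T}\mathbf k\mathbf 1+\sigma^{\mathsf T}\mathbf k\sigma)/(4N)$. The first part has standard deviation $O(d)$, and the second equals $pH(\sigma)/\sqrt{2N}$. Since $|H|\le CN$ by (10), substitution in (3) proves (13). □

We also need the fact that configurations near the spin-glass ground state are almost orthogonal to any given vector. Results of this kind are known [26], and we include a short proof.

**Lemma 6.** *For each $\varepsilon>0$ there is $\delta>0$ such that, for any deterministic $w\in\{\pm1\}^N$, w.h.p. $H_{\rm SK}(\sigma)<(P_*-\delta)N$ whenever $|\sigma^{\mathsf T}w|\ge\varepsilon N$.*

**Proof.** Let $\mathcal A=\{\sigma:H_{\rm SK}(\sigma)\ge(P_*-\delta)N\}$. Suppose that $|\mathcal A|\ge\exp(\varepsilon^2N/4)$ with probability bounded away from zero along a subsequence. On this event, a greedy selection gives $\exp(cN)$ elements with $|\sigma^{\mathsf T}\sigma'|\le(1-c)N$ for all distinct pairs. Here $c$ depends only on $\varepsilon$.

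An independent copy $H'$ of $H_{\rm SK}$ satisfies $\mathbb E(H'(\sigma)-H'(\sigma'))^2=N-(\sigma^{\mathsf T}\sigma')^2/N$. Sudakov's minoration [20] and (F2) give $\max_{\mathcal A}H'\ge c'N$ w.h.p., with $c'$ depending only on $\varepsilon$. Since $\sqrt{1-b^2}H_{\rm SK}+bH'$ has the law of $H_{\rm SK}$,

$$P_*\ge\sqrt{1-b^2}\,(P_*-\delta)+bc'\qquad(0<b<1).$$

This is false if we choose first $b$ and then $\delta$ small enough. For that $\delta$, w.h.p. $|\mathcal A|<\exp(\varepsilon^2N/4)$.

The law of $\mathcal A$ is unchanged when its coordinates are multiplied by independent uniform signs. By Hoeffding's inequality, it meets $\{|\sigma^{\mathsf T}w|\ge\varepsilon N\}$ with probability at most $o(1)+2\exp(-\varepsilon^2N/4)$. □

The *classification error* of a partition $\sigma$, up to exchange of the two labels, is $(1-|\sigma^{\mathsf T}y|/N)/2$. Let $L^*$ be the supremum of $L$ over balanced local maxima.

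**Theorem 3.** *Suppose that $d^{4/3}\ll N\ll d^2$, fix $\varepsilon\in(0,1)$, and put*

$$\theta=\frac{P_*d}{\sqrt{2N}}.$$

*Let $\hat\Theta$ be any balanced parameter with $L(\hat\Theta)\ge L^*-N$.*

*(a) If $\log\Delta\le(1-\varepsilon)\theta$, its classification error tends to $1/2$ in probability.*

*(b) If $\log\Delta\ge(1+\varepsilon)\theta$, its classification error tends to $0$ in probability.*

**Proof.** Condition on $y$, which is independent of $H$. Note that $\theta\to\infty$ and that $N\theta$ has order $d\sqrt N$. Any balanced parameter with partition $\sigma$ satisfies

$$L(\Theta)\le Q(\sigma,\Theta)+N\log2\le G(\sigma)+N\log2.\tag{16}$$

In particular, $L^*<\infty$. A balanced partition with error at least a fixed $\zeta>0$ is $(\zeta/3)$-mixed, so $D(\sigma)=O(N)$ for all such partitions.

(a) Let $\mathcal A_0$ consist of the partitions that split each true component as evenly as possible. By sign symmetry, the maximizing pair $\pm\sigma$ of $H_{\rm SK}$ is uniformly distributed, so w.h.p. it is within $o(N)$ sign changes of $\mathcal A_0$. These changes alter $H_{\rm SK}$ by $o(N)$, because the coupling matrix has norm $O(\sqrt N)$. Lemma 4 therefore gives $\max_{\mathcal A_0}H=(P_*+o(1))N$.

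Apply Theorem 2(a) at this maximizer. The resulting local maximum is balanced, because $\rho=o(\tau)$. By (13),

$$L^*\ge G_0+(1-o(1))N\theta.\tag{17}$$

Fix a small $\zeta>0$. There are at most $2\exp(N\mathsf h(\zeta))$ partitions with error at most $\zeta$, where $\mathsf h$ is the binary entropy. Each $H_{\rm SK}(\sigma)$ has variance below $N/2$. A Gaussian union bound and Lemma 4 give $H\le(\sqrt{\mathsf h(\zeta)}+o(1))N$ on this set. For its balanced members, Lemma 3(ii) and (13) yield

$$G(\sigma)\le G_0+\Big(1-\varepsilon+\frac{\sqrt{\mathsf h(\zeta)}}{P_*}+o(1)\Big)N\theta.$$

For balanced partitions with error in $[\zeta,1/2-\zeta]$, Lemmas 4 and 6 give $H\le(P_*-c)N$. Hence $G(\sigma)\le G_0+(1-c)N\theta$ for these partitions. For small $\zeta$, (16) and (17) exclude both ranges of error for $\hat\Theta$. Since $\zeta$ can be arbitrarily small, (a) follows.

(b) The value $H(y)$ is centered with variance $O(N)$. Theorem 2 at $\sigma=y$, Lemma 3(ii) and (13) give

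$$L^*\ge G(y)\ge G_0+(1+\varepsilon-o(1))N\theta.$$

By Lemma 4 and (13), every balanced partition with error at least $\zeta$ has $G(\sigma)\le G_0+(1+o(1))N\theta$. Inequality (16) excludes these partitions for every fixed $\zeta>0$. □

In terms of the overlap, the transition occurs at

$$\log\log\frac1{e(\Theta^*)}\sim\sqrt2\,P_*\frac d{\sqrt N}.$$

Thus the overlap must be doubly exponentially small in $d/\sqrt N$ before the best balanced fit is correlated with the true labels.

## 4. An illustration

Take $N\sim d^{3/2}$, so that all three theorems apply. Table 1 lists their conclusions for four separations. The entries are asymptotic values from the theorems, not simulation results. In every column, the classifier that uses the true parameters w.h.p. makes no error on the sample.

**Table 1.** Correct convergence and maximum likelihood for $N\sim d^{3/2}$

| $\Delta$ | $d^{1/8}$ | $2d^{1/4}$ | $\exp(d^{1/4}/2)$ | $\exp(d^{1/4})$ |
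|---|---|---|---|---|
| Critical initial error rate for EM | $0$ | $1/(4\sqrt d)$ | $1/(2\sqrt d)$ | $1/(2\sqrt d)$ |
| Error of EM from a random partition | $1/2$ | $1/2$ | $1/2$ | $1/2$ |
| Error of the best balanced fit | $1/2$ | $1/2$ | $1/2$ | $0$ |

In the first column, EM cannot repair even one exchanged pair of labels. The radius then grows as the overlap decreases, as observed in [5], but it levels off at $N/(2d^2)$. In the last column, the likelihood prefers an almost correct partition, yet EM still keeps a randomly corrupted start that is 99% correct.

## 5. Conclusions

For two equally weighted Gaussians with a common covariance, fitted with separate covariance matrices, small overlap does not compensate for having $d\ll N\ll d^2$ samples. Almost every partition is then close to a local maximum with vanishing sample overlap, so this overlap cannot certify correct convergence. Within the ranges of Theorems 1 and 3, we have also found the sharp radius of correct convergence and the sharp separation at which the best balanced fit recovers the labels. These results are consistent with the theorem of [5], where $d$ is fixed and $N\to\infty$.

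Two restrictions remain. Freezing for all time is proved only for noise-independent starts with $N\ll d^2/\log d$; for general mixed starts, we bound the movement per iteration. The constant in Theorem 3 is proved only for asymptotically equal class sizes.
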